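# Limits of Multitaper Analysis from Multivariate Spiking Observations with a Common Drive and Known Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitaper estimates formed from spike trains are known to match the bias and variance of an oracle that observes the latent process, once the number of trials is somewhat larger than the square of the record length $K$. We determine how far this requirement can be lowered when $J$ neurons follow one bounded stationary drive through a logistic link, with known gains in $(0,1]$ and a known common baseline. All results are asymptotic and worst-case over drives with bounded spectra. For fixed $J\ge2$ and almost every gain vector, the required number of trials is $(\log K)^{2J/(3J-1)+o(1)}$. If $J$ is free but the gains lie in a fixed interval $[\alpha,1]$, $0<\alpha<1$, the least total number of spike trains is $(\log K)^{2/3+o(1)}$. If the gains may approach zero and the baseline firing probability is $\lambda\le1/4$, it is $(4+o(1))\log\log K/\log\frac1{1-\lambda}$, attained with one trial. The lower bounds hold for all estimators.

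## I. Introduction

The rhythms that drive a neuronal population are often accessible only through its spikes. Rupasinghe and Babadi [1] extended Thomson's multitaper method [2] to this setting, for $J$ neurons observed over $K$ bins and $L$ trials through a logistic link. A univariate method with a linear link appears in [3]. The analysis in [1] bounds the excess bias and standard deviation, relative to an oracle that sees the latent process, by $O(K\log L/\sqrt L)$. This bound vanishes only when $L\gg K^2\log^2L$.

The main obstacle is the bias of estimating the latent value in a single bin. A tapered Fourier transform preserves the size of independent errors, but it can amplify a systematic error by $\sqrt K$. First-order bias corrections for logistic responses with known parameters are due to Lord [4] and Warm [5], and higher-order corrections are studied in [6], [7]. The strongest result we know is that of Beyhum et al. [8]. For a broad class of panel models, they obtain a bias that is exponentially small in the number of replicates. Such a rate suggests that the answer is of order $\log K$.

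In this work, we show that two neurons with different gains already need far fewer than $\log K$ trials, and we find the exact exponent for every number of neurons. We consider the rank-one case of the model in [1], which reflects the hypothesis examined there that one field potential drives the recorded population. Unlike [1], we take the gains to be known.

For fixed $J\ge2$ and almost every gain vector, the least single-bin bias compatible with vanishing variance is $\exp(-L^{3/2-1/(2J)+o(1)})$. Two neurons therefore need $(\log K)^{4/5+o(1)}$ trials, and three need $(\log K)^{3/4+o(1)}$. When the gains can be chosen freely in $(0,1]$ and $\lambda\le1/4$, the limit is set by the probability of a silent bin at baseline, which must fall to about $(\log K)^{-4}$.

Our constructions seek a discrete substitute for the Stein–Hudson identity [9], in the form of a polynomial score in the sense of Kagan [10]. Our lower bounds use the familiar duality between bias–variance trade-offs and pairs of mixtures; see [11]. The new part is to determine the degree up to which a weighted sum of Bernoulli variables has a polynomial score of small variance.

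Section II describes the model and Section III the estimator. Section IV states the results, and Section V discusses their limitations. The proofs are in the appendices.

## II. Problem Formulation

Fix $B,S_0>0$. Let $\mathcal X$ be the class of zero-mean, second-order stationary processes with $|x_k|\le B$ and a continuous spectral density $S\le S_0$. We normalize $S$ so that white noise has density equal to its variance.

Given the process, the spikes are independent, with
$$n_{k,j}^{(l)}\sim\operatorname{Bernoulli}\big(\operatorname{logistic}(\mu+a_jx_k)\big),\qquad k\le K,\ j\le J,\ l\le L. \tag{1}$$
The gains $\mathbf a\in(0,1]^J$ and the baseline $\lambda=\operatorname{logistic}(\mu)\in(0,1/2]$ are known. We write $q=1-\lambda$, and $N=JL$ for the number of spike trains. The latent spectral matrix is $\mathbf a\mathbf a^\top S(\omega)$, so it is enough to estimate $S$.

The oracle estimate is
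$$S^{\sf mt}(\omega)=\frac1P\sum_{p=1}^P\Big|\sum_{k=1}^K\nu_k^{(p)}x_ke^{-i\omega k}\Big|^2. \tag{2}$$
We assume that the tapers are real, have unit norm, and satisfy
$$|\nu_k|\le C_0K^{-1/2},\qquad|\nu_{k+1}-\nu_k|\le C_0K^{-3/2}. \tag{3}$$
Slepian tapers with a fixed time-bandwidth product $\xi$ and eigenvalue $c\ge1/2$ satisfy (3). To see this, apply Cauchy–Schwarz to $c\nu_k=\int_{-\xi/K}^{\xi/K}\hat\nu(f)e^{2\pi ifk}df$ and to its first difference.

Fix a frequency $\omega$. Following the comparison in [1, Theorem 1], define the excess of an estimator $\widehat S$ of $S(\omega)$ as
$$\mathcal E(\widehat S)=\sup_{\mathcal X}\max\Big\{|\operatorname{bias}\widehat S|-|\operatorname{bias}S^{\sf mt}|,\ \sqrt{\operatorname{Var}\widehat S}-\sqrt{\operatorname{Var}S^{\sf mt}}\Big\}.$$
Consider a sequence of ensembles $(J,L,\mathbf a)$ indexed by $K\to\infty$.

- It **suffices** if some estimators satisfy $\sup_{\mathcal X}\mathbb E|\widehat S-S^{\sf mt}|^2\to0$. This implies $\mathcal E(\widehat S)\to0$.
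- It **fails** if every sequence of estimators has $\liminf\mathcal E(\widehat S)\ge S_0/8$.

Constants $c,C>0$ may depend on any quantity held fixed, but not on $K$ or $L$.

## III. Multitaper Estimate Based on a Polynomial Score

### A. The Decoded Multitaper Estimate

Let $\mathbb P_x$ be the law of the spikes in one bin when the drive equals $x$. Let $\mathbf n\in\{0,\dots,L\}^J$ be the vector of spike counts in that bin, and put $T=\mathbf a\cdot\mathbf n\in[0,N]$. Then
$$\frac{d\mathbb P_x}{d\mathbb P_0}=\frac{e^{xT}}{Z(x)},\qquad Z(x)=\mathbb E_0e^{xT}. \tag{4}$$

A *decoder* is a real function $g(\mathbf n)$. We measure it by
$$\beta(g)=\sup_{|x|\le B}|\mathbb E_xg-x|,\qquad\operatorname{mse}(g)=\sup_{|x|\le B}\mathbb E_x(g-x)^2.$$
The estimate $\widehat S_g$ is (2) with $x_k$ replaced by $g(\mathbf n_k)$.

### B. Exactness on Polynomials

If $T$ had a smooth density $h$ under $\mathbb P_0$, integration by parts would show that $-h'/h$ is an unbiased decoder. Since $T$ is discrete, we require integration by parts only on $\mathcal P_d$, the polynomials of degree at most $d$. Call $g$ *exact to degree $d$* if
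$$\mathbb E_0[g\,f(T)]=\mathbb E_0f'(T)\qquad\text{for all }f\in\mathcal P_d. \tag{5}$$

**Lemma 1.** *Suppose $\operatorname{mse}(g)\le1$.*

*(i) If $g$ is exact to degree $d\ge BN$, then $\beta(g)\le Ce^{2BN}(eBN/d)^d$.*

*(ii) If $N=o(\log K)$ and $K\beta(g)^2\le1$, then for large $K$, uniformly over $\mathcal X$ and $\omega$,*
$$\mathbb E|\widehat S_g-S^{\sf mt}|^2\le C\big(\operatorname{mse}(g)+K\beta(g)^2\big).$$

*Proof.* See Appendix A. ∎

## IV. Theoretical Analysis

All statements refer to the setting of Section II, and $\epsilon>0$ is arbitrary and fixed. We begin with a fixed population. The upper bound needs the gains to be far from any integer relation. Write $|\mathbf v|$ for the maximum norm.

*Assumption (D).* For each $\epsilon'>0$ there is $c>0$ such that $|\mathbf a\cdot\mathbf v|\ge c|\mathbf v|^{-(J-1)-\epsilon'}$ for all nonzero $\mathbf v\in\mathbb Z^J$.

By the Borel–Cantelli lemma, almost every $\mathbf a$ satisfies (D). An explicit example is $(1,1/\sqrt2)$.

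**Theorem 1 (Fixed Population).** *Fix $J$ and $\mathbf a$, and let $\gamma_J=2J/(3J-1)$.*

*(a) If $L\le(\log K)^{\gamma_J-\epsilon}$, the ensemble fails.*

*(b) If $J\ge2$, (D) holds and $L\ge(\log K)^{\gamma_J+\epsilon}$, the ensemble suffices.*

*Proof.* Parts (a) and (b) are proved in Appendices B and C. ∎

**Remark.** The exponent is determined by bins with very few spikes. The statistic $T$ takes about $\rho^J$ values below $\rho$. A polynomial of degree about $L^{3/2}\rho^{-1/2}$ can vanish at these values and be exponentially smaller beyond $\rho$ than its slope at zero, provided $\rho^J\lesssim L$. Such a polynomial forces every solution of (5) to have a large variance. The choice $\rho=L^{1/J}$ gives degree $L^{1/\gamma_J}$.

The same exponent governs bias correction in a single bin.

**Corollary 1 (Optimal Bias).** *Fix $J\ge2$ and gains satisfying (D). There are decoders with $\operatorname{mse}(g_L)\to0$ and $\beta(g_L)\le\exp(-L^{3/2-1/(2J)-\epsilon})$ for large $L$. Every sequence with $\operatorname{mse}(g_L)\to0$ has $\beta(g_L)\ge\exp(-L^{3/2-1/(2J)+\epsilon})$ for large $L$.*

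*Proof.* Appendix C constructs the decoders. If the second claim failed along a subsequence, Lemma 1(ii) with $K=\lfloor\exp(L^{1/\gamma_J+\epsilon})\rfloor$ would contradict Theorem 1(a). ∎

We next allow $J$, $L$ and the gains to depend on $K$.

**Corollary 2 (Comparable Gains).** *Fix $0<\alpha<1$, and consider ensembles with gains in $[\alpha,1]$. Every sequence with $N\le(\log K)^{2/3-\epsilon}$ fails. Some sequence with $N\le(\log K)^{2/3+\epsilon}$ suffices.*

*Proof.* The first claim is proved in Appendix B. For the second, apply Theorem 1(b) with a large fixed $J$. ∎

Without a lower limit on the gains, the requirement drops exponentially and has a sharp constant.

**Theorem 2 (Arbitrary Gains).** *Consider ensembles with gains in $(0,1]$, and let $N_*=\log\log K/\log(1/q)$.*

*(a) Every sequence with $N\le(4-\epsilon)N_*$ fails.*

*(b) If $\lambda\le1/4$, some sequence with $L=1$ and $J\le(4+\epsilon)N_*$ suffices. It has a decoder with $\sup_{\mathcal X}\mathbb E|\widehat S_g-S^{\sf mt}|^2\le C/J$.*

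*Proof.* Parts (a) and (b) are proved in Appendices B and D. ∎

**Remark.** The decoders act on one bin at a time. The upper bounds therefore apply to each window of a quasi-stationary drive, with $K$ replaced by the window length. They also tolerate errors of size $1/K$ in the gains. Indeed, $\max|g|=K^{o(1)}$ by Appendix A, so such errors change $\beta(g)$ and $\operatorname{mse}(g)$ by at most $K^{-1+o(1)}$.

## V. Concluding Remarks

For a common drive with known gains, the number of spike trains needed for oracle performance depends on how diverse the gains are. We found its exponent for almost every fixed population of at least two neurons. For $\lambda\le1/4$, we also found its leading constant under the best choice of gains.

Several limitations remain. The upper bounds use calibrated gains, and we do not know whether they persist when the gains are estimated from the same record. We have not proved Theorem 2(b) for $\lambda>1/4$. The least favorable drives vary with $K$, so narrower classes, such as Gaussian drives, may need fewer trials. Finally, we make no numerical claims for finite records.

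## Appendix A: Proof of Lemma 1 and Polynomial Inequalities

*Proof of Lemma 1.* (i) Let $f$ be the Taylor polynomial of $t\mapsto e^{xt}$ at zero, of degree $d$. On $[0,N]$, both $|e^{xt}-f|$ and $|xe^{xt}-f'|$ are at most $Ce^{BN}(BN)^d/d!$. By (4) and (5),
$$Z(x)(\mathbb E_xg-x)=\mathbb E_0\big[g\,(e^{xT}-f(T))-(xe^{xT}-f'(T))\big].$$
The claim follows from $\mathbb E_0|g|\le1$ and $Z(x)\ge e^{-BN}$.

(ii) Every count vector has $\mathbb P_0$-probability at least $\lambda^N$. Hence $\max g^2\le\lambda^{-N}=K^{o(1)}$.

For one taper, let $y$ be the oracle transform and $y+\Delta$ the decoded transform. Given the drive, $\Delta$ is a sum of independent terms. Its mean has modulus at most $\sqrt K\beta(g)$, and its variance is at most $\operatorname{mse}(g)$. By (3), its fourth central moment is at most
$$3\operatorname{mse}(g)^2+CK^{-1}(\max g^2)\operatorname{mse}(g).$$
Thus the conditional second and fourth moments of $\Delta$ are at most $C(\operatorname{mse}(g)+K\beta(g)^2)$. Now use
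$$(|y+\Delta|^2-|y|^2)^2\le8|y|^2|\Delta|^2+2|\Delta|^4$$
and $\mathbb E|y|^2\le S_0$, and average over the tapers. ∎

We use the following classical inequalities [12]. Here $f\in\mathcal P_d$, $I$ is an interval of length $A$, and $\|f\|_I=\max_I|f|$.

**(P1)** Markov: $\|f'\|_I\le2d^2\|f\|_I/A$.

**(P2)** Bernstein: at the midpoint of $I$, $|f'|\le2d\|f\|_I/A$. If $A\ge2$ and $t\in I$ is at distance $\Delta$ from the nearer endpoint, then $|f^{(r)}(t)|\le C_r(\sqrt\Delta/d+d^{-2})^{-r}\|f\|_I$.

**(P3)** Bernstein–Walsh: if $z\in\mathbb C$ is within $\rho$ of $I$, then $|f(z)|\le(1+C\sqrt{\rho/A}+C\rho/A)^d\|f\|_I$.

We also use the approximation of Newman and Rivlin [13].

**(P4)** For integers $\kappa,d\ge1$, put $\eta=2e^{-d^2/(2\kappa)}$. Some $Q_{\kappa,d}\in\mathcal P_d$ satisfies, on $[0,1]$,
$$|Q_{\kappa,d}|\le1,\qquad|Q_{\kappa,d}-w^\kappa|\le\eta,\qquad|Q_{\kappa,d}'-\kappa w^{\kappa-1}|\le\kappa^2\eta.$$

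Indeed, $w^\kappa=\mathbb E\cos(R\arccos w)$, where $R$ is a sum of $\kappa$ independent signs. Discard the terms with $|R|>d$, and apply Hoeffding's inequality and (P1) on $[-1,1]$.

Finally, the Hahn–Banach theorem gives the following.

**(P5)** If a linear functional on $\mathcal P_d$ satisfies $|\Lambda f|\le M\max_i|f(t_i)|/\Omega_i$, with finitely many nodes $t_i$ and weights $\Omega_i>0$, then $\Lambda f=\sum_ic_if(t_i)$ with $\sum_i|c_i|\Omega_i\le M$.

## Appendix B: Proof of the Lower Bounds

Let $B_0=\min\{1,B,\sqrt{S_0/2}\}$. For $d\ge N$, define
$$w(t)=\frac{e^{B_0N/d}-e^{B_0t/d}}{e^{B_0N/d}-1}.$$
This function maps $[0,N]$ onto $[0,1]$, with $w(0)=1$ and $1/(3N)\le-w'\le3/N$.

**Lemma 2.** *Suppose $d\ge N$ and $d\log d=o(\log K)$. Suppose there is $f\in\mathcal P_d$ with $\|f\|_{[0,1]}\le1$ such that $F=f\circ w$ satisfies*
$$|\mathbb E_0F'(T)|\ge K^{-o(1)},\qquad V:=\frac{(\mathbb E_0F'(T))^2}{\mathbb E_0F(T)^2}\to\infty.$$
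*Then the sequence of ensembles fails.*

*Proof.* We use $F$ to hide a spectral peak at $\omega$.

*A signed measure.* Write $F(t)-\mathbb E_0F(T)=\sum_{i=0}^dc_ie^{u_it}$, where $u_i=iB_0/d$. As a polynomial in $e^{B_0t/d}$, this function is bounded by $2$ on a subinterval of $[1,e]$ of length at least $B_0/d$. By (P3) and Cauchy's estimate on the unit circle, $\sum|c_i|\le(Cd)^d$.

Define
$$\zeta=\frac1{\mathbb E_0F'(T)}\sum_ic_iZ(u_i)\delta_{u_i}.$$
This measure has total mass $0$, first moment $1$, and total variation $\|\zeta\|\le K^{o(1)}$. By (4), the measure $\int\mathbb P_u\,d\zeta(u)$ has $\mathbb P_0$-density $(F(T)-\mathbb E_0F(T))/\mathbb E_0F'(T)$. The second moment of this density is at most $1/V$.

*Two drives.* Let $|\zeta|^-$ be the reflection of $|\zeta|$ about zero. Put
$$\pi=\tfrac12\delta_0+\frac{|\zeta|+|\zeta|^-}{4\|\zeta\|},\qquad m=\frac K{\sqrt{\min(V,\log K)}},\qquad b^2=\frac{S_0}{2m}.$$
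For large $K$ we have $b\|\zeta\|\le1/4$. Hence, for $|z|\le1$, the measure $\pi+zb\zeta$ is a probability measure with mean $zb$.

The first drive is i.i.d. with law $\pi$. Its spectrum is a constant $s^2\le S_0/2$.

For the second drive, let $\Theta_k$ be a stationary Markov chain on the circle. It advances by $\omega$ with probability $\varrho=1-1/m$, and is otherwise redrawn uniformly. Given this chain, draw the $x_k$ independently from $\pi+b\cos(\Theta_k)\zeta$. The resulting process is stationary with marginal $\pi$. Its spectrum is
$$S_2(\omega')=s^2+b^2\sum_{j\ge1}\varrho^j\cos(\omega j)\cos(\omega'j)\le S_0.$$
So both drives belong to $\mathcal X$. Since $\sum_{j\ge1}\varrho^j\cos(2\omega j)\ge-1/2$,
$$S_2(\omega)-s^2\ge S_0/4-o(1). \tag{6}$$

*The oracle.* Under the first drive, $S^{\sf mt}$ is unbiased and has bounded variance. By (3), $|1-\sum_k\nu_k\nu_{k+j}|\le Cj/K$ for all $j\ge1$. The absolute bias under the second drive is therefore at most
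$$Cb^2K^{-1}\sum_{j\ge1}j\varrho^j\le Cm/K\to0.$$

*The spikes.* Under the first drive, the law of one bin is at least $\mathbb P_0/2$. Given $\Theta$, the $\chi^2$ divergence of the second one-bin law from the first is thus at most $2b^2/V$. By convexity, the divergence between the laws of the whole record satisfies
$$\chi^2\le(1+2b^2/V)^K-1\le e^{S_0/\sqrt V}-1\to0.$$

If $\mathcal E(\widehat S)\le S_0$, then $\widehat S$ has bounded variance under the first drive. By Cauchy–Schwarz, its two means differ by $O(\sqrt{\chi^2})=o(1)$. By (6), one of its two absolute biases is at least $S_0/8-o(1)$, while both oracle biases tend to zero. ∎

*Proof of Theorem 1(a) and the lower bound in Corollary 2.* We may take $\epsilon$ small and, by adding trials, assume $N\to\infty$. In Theorem 1, let $\alpha=\min_ja_j$ and $\rho=N^{1/J}$. In Corollary 2, let $\rho=\alpha/2$.

Let $t_1,\dots,t_s$ be the values of $T$ in $(0,\rho]$. Each is at least $\alpha$. In the first case $s\le(1+\rho/\alpha)^J\le CN$, and in the second $s=0$. Set
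$$\kappa=\lceil N^2\log^2N/\rho\rceil,\qquad d_0=\lceil\sqrt{\kappa N}\log N\rceil,\qquad d=d_0+2s+1,$$
$$f(z)=(1-z)\,Q_{\kappa,d_0}(z)\prod_{i=1}^s(z-w(t_i))^2.$$
Then $N\le d=N^{3/2+o(1)}\rho^{-1/2}$. In both cases, the hypothesis on the ensemble gives $d\log d=o(\log K)$.

Both $F$ and $F'$ vanish at each $t_i$. At zero,
$$F(0)=0,\qquad|F'(0)|\ge\frac1{6N}\Big(\frac\alpha{3N}\Big)^{2s}\ge N^{-CN}.$$
For $t>\rho$ we have $w(t)\le1-\rho/(3N)$, so (P4) gives $|F(t)|,|F'(t)|\le e^{-N\log^2N/4}$.

Since $\mathbb P_0(T=0)=q^N$, it follows that
$$|\mathbb E_0F'(T)|\ge N^{-CN}\ge K^{-o(1)},\qquad\mathbb E_0F(T)^2\le e^{-N\log^2N/2}.$$
Hence $V\to\infty$, and Lemma 2 applies. ∎

*Proof of Theorem 2(a).* Take $d=\lfloor\log K/(\log\log K)^2\rfloor$, $\kappa=\lfloor d^2/\log^2d\rfloor$ and $f=Q_{\kappa,d}$. The errors in (P4) are then smaller than every negative power of $\log K$.

Put $Y=\mathbb E_0w(T)^{\kappa-1}$, so that $Y\ge q^N\ge(\log K)^{-4+\epsilon}$. Since $w'$ has constant sign, for large $K$,
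$$|\mathbb E_0F'(T)|\ge\frac{\kappa Y}{4N},\qquad\mathbb E_0F(T)^2\le3Y.$$
Thus $V\ge c\kappa^2q^N/N^2\ge(\log K)^{\epsilon-o(1)}$, and Lemma 2 applies. ∎

## Appendix C: Proof of Theorem 1(b)

Let $\sigma=(J-1)/(2J)\ge1/4$, so that $1/\gamma_J=1+\sigma$. Fix $0<\varepsilon<1/8$, and set
$$H=\log^2L,\quad m=\lfloor L/H\rfloor,\quad A=m\sum_ja_j,$$
$$d=\lfloor L^{1+\sigma-\varepsilon}\rfloor,\quad\theta=d/m,\quad\delta=L^{-\sigma+\varepsilon/2}.$$
Note that $\delta\theta=L^{-\varepsilon/2+o(1)}$ and $H\delta\to0$.

For large $L$, we construct a decoder that is exact to degree $d$ and has $\operatorname{mse}(g)\le CL^{-\varepsilon}$. We express $f'(\mathbf a\cdot\mathbf n)$ through the values of $f$ at nearby count vectors, and then sum by parts.

**Step 1: Density of the nodes.** For every real $u$ there is $\mathbf v\in\mathbb Z^J$ with
$$|\mathbf a\cdot\mathbf v-u|\le\delta,\qquad|\mathbf v|\le|u|/a_1+L^{1/(2J)}. \tag{7}$$

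To prove this, use the pigeonhole principle and (D) to find nonzero integer vectors $\mathbf v_i$ with $|\mathbf v_i|\le2^i$ and
$$2^{-i(J-1+o(1))}\le|\mathbf a\cdot\mathbf v_i|\le C2^{-i(J-1)}.$$
Reduce $u$ toward zero modulo $a_1$, and then successively modulo $|\mathbf a\cdot\mathbf v_1|,|\mathbf a\cdot\mathbf v_2|,\dots$. Stage $i$ uses at most $2^{o(i)}$ copies of $\pm\mathbf v_i$. Stop once $C2^{-i(J-1)}\le\delta$. These stages contribute a vector of norm at most $\delta^{-1/(J-1)}L^{o(1)}\le L^{1/(2J)}$.

**Step 2: Sampling on a box.** Let $\mathcal B$ be an integer translate of $\{0,\dots,m\}^J$, and let $I$ be the convex hull of $\mathbf a\cdot\mathcal B$. We prove a bound of Coppersmith–Rivlin type [14]:
$$\|f\|_I\le e^{o(L)}\max_{\mathbf v\in\mathcal B}|f(\mathbf a\cdot\mathbf v)|,\qquad f\in\mathcal P_d. \tag{8}$$

Every $u\in I$ is within $1$ of some $\mathbf a\cdot\mathbf v$ with $\mathbf v\in\mathcal B$. A sub-box of side $\lceil m^{1/J}\rceil$ containing $\mathbf v$ supplies $m$ nodes within $\rho=Cm^{1/J}$ of $u$. By (D), they are at least $c/m$ apart. Lagrange interpolation gives
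$$|f(u)|\le m(Cm^2)^m\max_{\mathcal B}|f(\mathbf a\cdot\mathbf v)|+\rho^m\|f^{(m)}\|_I/m!.$$
By (P3) and Cauchy's estimate on circles of radius $4\rho$, the last term is at most $4^{-m}\exp(Cd\sqrt{\rho/A})\|f\|_I$. Since $d\sqrt{\rho/A}=L^{1-\varepsilon+o(1)}=o(m)$, this is at most $\|f\|_I/2$. As $m\log m=o(L)$, (8) follows.

**Step 3: Likelihood ratios.** Let $W_x$ be the probability mass function of $\mathbf n$ under $\mathbb P_x$. Choose $c_0>0$ so that all firing probabilities lie in $[3c_0,1-3c_0]$ for $|x|\le B$. For $i=1,2$, put $\mathcal G_i=[ic_0L,(1-ic_0)L]^J$. Then $\mathbb P_x(\mathbf n\notin\mathcal G_2)\le e^{-cL}$.

If $\mathbf n\in\mathcal G_2$ and $|\mathbf v|\le m$, then $\mathbf n-\mathbf v\in\mathcal G_1$. Define
$$R_{\mathbf v}(\mathbf n)=\frac{W_0(\mathbf n-\mathbf v)}{W_0(\mathbf n)}=e^{x\,\mathbf a\cdot\mathbf v}\,\frac{W_x(\mathbf n-\mathbf v)}{W_x(\mathbf n)}.$$
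The ratio of the $\operatorname{Binomial}(L,p)$ probabilities at $i-1$ and $i$ is $i(1-p)/((L-i+1)p)$. In the present range, its logarithm is $O((|i-Lp|+1)/L)$. Hence
$$|\log R_{\mathbf v}-x\,\mathbf a\cdot\mathbf v|\le C|\mathbf v|\,\big(|\mathbf v|+|\mathbf n-\mathbb E_x\mathbf n|\big)/L.$$

Let $\|\cdot\|_x$ be the $L^2(\mathbb P_x)$ norm restricted to $\mathcal G_2$. Since $|\mathbf n-\mathbb E_x\mathbf n|/\sqrt L$ is uniformly sub-Gaussian,
$$\|R_{\mathbf v}\|_x\le C\,\Omega(\mathbf v),\qquad\Omega(\mathbf v):=\exp\big(B|\mathbf a\cdot\mathbf v|+C_1|\mathbf v|^2/L\big), \tag{9}$$
$$\|R_{\mathbf v}-e^{x\,\mathbf a\cdot\mathbf v}\|_x\le C|\mathbf v|/\sqrt L\qquad\text{if }|\mathbf v|\le\sqrt L\text{ and }|\mathbf a\cdot\mathbf v|\le1. \tag{10}$$

**Step 4: A weighted derivative bound.** For $f\in\mathcal P_d$, put
$$\|f\|_*=\max_{|u|\le A}e^{-H|u|}|f(u)|,\qquad[f]=\max_{|\mathbf v|\le m}\frac{|f(\mathbf a\cdot\mathbf v)|}{\Omega(\mathbf v)}.$$
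Fix an integer $r\ge2$, and let $\ell=A/(2r)$. We use a rapidly decreasing polynomial, in the spirit of [15]. Let $s_i$ be the least odd integer that is at least $eH\ell/i$, and set
$$\psi(t)=\prod_{i=1}^{\lceil H\ell\rceil}\frac{\sin(s_i\arcsin(t/\ell))}{s_it/\ell}.$$
This is an even polynomial with $\psi(0)=1$ and degree $O(L\log L)\le d$. On $[-\ell,\ell]$, every factor has modulus at most $1$, and those with $i\le H|t|$ have modulus at most $1/e$. Thus $|\psi(t)|\le e^{1-H|t|}$.

Apply (P2) at zero to $t\mapsto f(u+t)\psi(t)$. This gives $|f'(u)|\le C\theta e^{H|u|}\|f\|_*$ for $|u|\le A-\ell$. Iterating on shrinking intervals, we obtain
$$|f^{(i)}(u)|\le C\theta^ie^{H|u|}\|f\|_*,\qquad|u|\le A/2,\ i\le r. \tag{11}$$

We now compare the two norms. If $|u|\le a_1m/4$, the vector in (7) satisfies $|\mathbf v|\le m$ and $\Omega(\mathbf v)\le Ce^{C|u|}\le Ce^{H|u|}$. By (11),
$$e^{-H|u|}|f(u)|\le C[f]+C\delta\theta\|f\|_*.$$
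If $a_1m/4<|u|\le A$, apply (8) to the boxes $\pm\{0,\dots,m\}^J$, on which $\Omega\le e^{o(L)}$. This gives $e^{-H|u|}|f(u)|\le e^{-cL+o(L)}[f]$. Since $\delta\theta\to0$, we conclude that
$$\|f\|_*\le C[f]. \tag{12}$$

**Step 5: An exact difference formula.** By (7) with $u=2\delta$, there is $\mathbf v_*$ with $h:=\mathbf a\cdot\mathbf v_*\in[\delta,3\delta]$ and $|\mathbf v_*|\le2L^{1/(2J)}$. Choose constants $b_i$ such that $f'(0)=\sum_{i=0}^{r-1}b_if(i)$ on $\mathcal P_{r-1}$.

For $f\in\mathcal P_d$, Taylor's theorem, (11) and (12) give
$$\Big|f'(0)-h^{-1}\sum_{i<r}b_if(ih)\Big|\le C\delta^{r-1}\theta^r[f]\le[f]/L,$$
once $r$ is a sufficiently large constant. By (P5),
$$f'(0)=h^{-1}\sum_{i<r}b_if(ih)+\sum_{|\mathbf v|\le m}\tilde c_{\mathbf v}f(\mathbf a\cdot\mathbf v),\qquad\sum|\tilde c_{\mathbf v}|\,\Omega(\mathbf v)\le1/L.$$
Assign the term $f(ih)$ to the vector $i\mathbf v_*$, and write the whole formula as $f'(0)=\sum_{|\mathbf v|\le m}c_{\mathbf v}f(\mathbf a\cdot\mathbf v)$. Then $\sum|c_{\mathbf v}|\le C/\delta$.

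Since $h^{-1}\sum b_ie^{xih}=x+O(\delta)$, (9) and (10) give
$$\Big\|\sum_{\mathbf v}c_{\mathbf v}R_{\mathbf v}-x\Big\|_x\le C\Big(\delta+\frac{L^{1/(2J)}}{\delta\sqrt L}+\frac1L\Big)\le CL^{-\varepsilon/2}. \tag{13}$$

**Step 6: The decoder.** Every count vector $\mathbf n$ admits a formula on $\mathcal P_d$,
$$f'(\mathbf a\cdot\mathbf n)=\sum_{\mathbf n'}c(\mathbf n,\mathbf n')f(\mathbf a\cdot\mathbf n'),\qquad\sum_{\mathbf n'}|c(\mathbf n,\mathbf n')|\le e^{o(L)},$$
that involves only count vectors with $|\mathbf n'-\mathbf n|\le m$. For $\mathbf n\in\mathcal G_1$, take $c(\mathbf n,\mathbf n+\mathbf v)=c_{\mathbf v}$. For any other $\mathbf n$, take a box of side $m$ in $\{0,\dots,L\}^J$ containing it, and use (P1), (8) and (P5).

Define
$$g(\mathbf n')=\sum_{\mathbf n}c(\mathbf n,\mathbf n')\frac{W_0(\mathbf n)}{W_0(\mathbf n')}.$$
Exchanging the order of summation proves (5).

On $\mathcal G_2$ we have $g=\sum c_{\mathbf v}R_{\mathbf v}$. Elsewhere $|g|\le e^{o(L)}$, because there are at most $(2m+1)^J$ terms and each probability ratio is at most $(CL)^{Jm}$. Therefore (13) gives
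$$\operatorname{mse}(g)\le CL^{-\varepsilon}+e^{-cL+o(L)}.$$
Lemma 1(i) gives $\beta(g)\le e^{-2d}$ for large $L$. This proves the first claim of Corollary 1.

For the theorem, we may assume $\gamma_J+\epsilon<1$ and keep only $\lceil(\log K)^{\gamma_J+\epsilon}\rceil$ trials. Then $N=o(\log K)$. If $\varepsilon$ is small enough, $d\ge\log K$ for large $K$. Lemma 1(ii) completes the proof. ∎

## Appendix D: Proof of Theorem 2(b)

We replace the law of $T$ by a smooth density with small Fisher information, and then transfer the score of that density back to the spikes.

For smooth, compactly supported $h\ge0$, define
$$\mathcal I_x(h)=\int_{h>0}\frac{(h'+xh)^2}h\,e^{xu}\,du.$$
By Cauchy–Schwarz, $\mathcal I_x$ is subadditive. Translating $h$ by $t$ multiplies it by $e^{xt}$.

We use the inequality of Lions and Villani [16],
$$\|h'^2/h\|_2\le3\|h''\|_2. \tag{14}$$
It follows from $\int h'^4/(h+t)^2=3\int h'^2h''/(h+t)$ by applying Cauchy–Schwarz and letting $t\downarrow0$.

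**Lemma 3.** *Fix $0<\eta\le1$. Let $\kappa$ be the minimum of $2p(1-p)$ over $|\operatorname{logit}p-\mu|\le\eta(B+1)$. Let $M\to\infty$, and let $\tau=\tau_M\le1$ satisfy*
$$\limsup\,5M^{-1}\log(1/\tau)<-\log(1-\kappa). \tag{15}$$
*Then there are gains $a_1,\dots,a_M\in[\eta/2,\eta]$ with the following property. Let $U=\sum_{j\le M}a_jn_j$ under $\mathbb P_0$, with one trial. Let $V$ be independent of $U$, with a smooth density supported in $[0,1]$ whose $C^3$ norm is bounded independently of $M$. The density $h_U$ of $U+\tau V$ satisfies*
$$\mathcal I_x(h_U)\le CM^{-1}\mathbb E_0e^{xU},\qquad|x|\le B.$$

*Proof.* For $|y|\le B+1$, let $h_y$ be the probability density proportional to $e^{yu}h_U(u)$. Its characteristic function satisfies
$$|\hat h_y(t)|^2\le CG(t)(1+\tau|t|)^{-6},\qquad G(t)=\prod_j\big(1-\kappa(1-\cos a_jt)\big).$$
For $|t|\le1$, we have $G(t)\le e^{-cMt^2}$.

Draw the gains independently and uniformly from $[\eta/2,\eta]$. Then $\mathbb EG(t)=(1-\kappa+\kappa\,\mathbb E\cos a_1t)^M$. The quantity $\mathbb E\cos a_1t$ is bounded away from $1$ on $|t|\ge1$ and tends to zero at infinity. Thus, for every $\kappa'<\kappa$,
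$$\mathbb E\int_{|t|>1}t^4G(t)(1+\tau|t|)^{-6}dt\le Ce^{-cM}+C\tau^{-5}(1-\kappa')^M.$$
By (15), the right side is exponentially small for a suitable $\kappa'$. Fix gains for which the integral is at most its mean. Parseval's identity then gives $\|h_y''\|_2\le CM^{-5/4}$ for all $|y|\le B+1$. With $s=-h_U'/h_U$, (14) yields
$$\|(s-y)^2h_y\|_2\le CM^{-5/4}.$$

Let $u_0$ be the mean of $h_x$, and let $y_\pm=x\pm M^{-1/2}$. Hoeffding's lemma gives $\int e^{\pm(u-u_0)/\sqrt M}h_x\le2$. Hence $h_x\le2e^{-|u-u_0|/\sqrt M}h_{y_\pm}$ on the half-line $\pm(u-u_0)\ge0$. Also $(s-x)^2\le2(s-y_\pm)^2+2/M$. Cauchy–Schwarz on each half-line now gives
$$\int(s-x)^2h_x\le2/M+CM^{1/4}M^{-5/4}\le C/M.$$
Multiplying by $\int e^{xu}h_U\le e^B\mathbb E_0e^{xU}$ proves the lemma. ∎

**Step 1: The ensemble.** Fix $0<\varepsilon<0.005$. Let $d=2^\ell\in[\log K,2\log K)$ with $\ell$ an integer, and put
$$b_0=\lceil(1+\varepsilon)\ell\rceil,\qquad D=b_0+\ell+D_0,\qquad M=\Big\lceil\frac{(4+4\varepsilon)\log d}{\log(1/q)}\Big\rceil-2\ell.$$
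The constant $D_0$ is chosen in Step 2. The ensemble consists of a *main block* of $M$ neurons, given by Lemma 3 with $\tau=2^{-b_0}$, and $D$ *digit neurons* with gains $2^{-1},\dots,2^{-D}$. For small $\varepsilon$ and large $K$, its size is $N=M+D\le(4+\epsilon)N_*$.

We check (15), which is where $\lambda\le1/4$ is needed. On $[0,1/3]$ we have $1+z^2\le(1+z)^{0.4}$: the left side is convex, the right side is concave, and the inequality holds at both ends. Taking $z=\lambda/q$ gives $1-2\lambda q\le q^{1.6}$. Also $1-2\lambda q\ge5/8$. Therefore
$$-M\log(1-2\lambda q)\ge\big(6.4-2\log_2(8/5)\big)\log d>5.04\log d.$$
On the other hand, $5\log(1/\tau)\le(5.025+o(1))\log d$. Since $\kappa\to2\lambda q$ as $\eta\to0$, (15) holds for a small fixed $\eta$.

Put $A=1+\sum_{j\le M}a_j$. We take $\eta$ small enough that also $e^{BA}\le Cd^\varepsilon$. Note that $M\ge7\ell$, and that $A\ge2$ for large $K$.

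**Step 2: Smoothing with matched moments.** Partition the spike patterns into *cells*. A cell specifies the main block and the first $b$ digits, where the depth $b$ is chosen as follows.

- If the main block is neither entirely silent nor entirely active, then $b=b_0$. These are the *interior* cells.
- If it is silent, then $b=b_0+\lceil i/2\rceil$, where $i$ is the number of leading zeros among the first $2\ell$ digits. Since $b>i$, the cell determines $i$.
- If it is entirely active, then $b=b_0+\ell$.

On a cell $\mathcal C$ of depth $b$, we have $T=t_{\mathcal C}+2^{-b}Y_b$. Under $\mathbb P_0$, the variable $Y_b\in[0,1]$ has $D-b\ge D_0$ independent $\operatorname{Bernoulli}(\lambda)$ binary digits.

Fix an integer $r$, to be specified in Step 5. We claim that, for large $D_0$, there are smooth densities $\phi_b$ supported in $[0,1]$, with uniformly bounded $C^3$ norms, whose first $2r$ moments equal those of $Y_b$.

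The variable $Y_\infty$ with infinitely many digits has infinite support. Its moment vector is therefore interior to the moment space of $[0,1]$, since otherwise a nonzero nonnegative polynomial would have mean zero. The moment vectors of smooth densities form a dense convex subset of that space, so they cover its interior. Hence mixtures of finitely many fixed smooth densities cover a neighborhood of the moment vector of $Y_\infty$. For large $D_0$, this neighborhood contains the moment vectors of all the $Y_b$, which proves the claim.

Let $V_b$ have density $\phi_b$. Let $h$ be the mixture of the densities of $t_{\mathcal C}+2^{-b}V_b$, with weights $\mathbb P_0(\mathcal C)$.

**Step 3: The Fisher information of $h$.** The interior cells give a mixture of translates, by at most $1$, of $h_U$ with its two extreme bumps removed. Since $\tau<\eta/2$, these bumps are disjoint from the rest of $h_U$, so removing them cannot increase $\mathcal I_x$. By Lemma 3, the interior cells contribute at most $CZ(x)/M$ to $\mathcal I_x(h)$.

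By (14), any other cell contributes at most $C\,\mathbb P_0(\mathcal C)4^be^{BA}Z(x)$. Summing over these cells,
$$\begin{aligned}\sum\mathbb P_0(\mathcal C)4^b&\le C4^{b_0}q^M\sum_{i=0}^{2\ell}(2q)^i+\lambda^M4^{b_0+\ell}\\&\le Cd^{4+2\varepsilon}(q^{M+2\ell}+\lambda^M)\le Cd^{-2\varepsilon}.\end{aligned}$$
Let $s=-h'/h$ on $\{h>0\}$, and $s=0$ elsewhere. Combining the two contributions gives
$$\int(s-x)^2e^{xu}h(u)\,du\le CZ(x)/M,\qquad|x|\le B. \tag{16}$$

**Step 4: A preliminary decoder.** Let $Q_{\mathcal C}$ be the orthogonal projection in $L^2(\phi_b)$ of $z\mapsto s(t_{\mathcal C}+2^{-b}z)$ onto $\mathcal P_{r-1}$. Put $g_0=Q_{\mathcal C}(Y_b)$ on $\mathcal C$. Moment matching and Bessel's inequality give
$$\mathbb E_0[(g_0-x)^2\mid\mathcal C]=\mathbb E(Q_{\mathcal C}(V_b)-x)^2\le\mathbb E\big(s(t_{\mathcal C}+2^{-b}V_b)-x\big)^2.$$
The factor $e^{xu}$ varies by a ratio of at most $e^B$ on $I_{\mathcal C}=[t_{\mathcal C},t_{\mathcal C}+2^{-b}]$. By (4) and (16), $\operatorname{mse}(g_0)\le C/M$.

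**Step 5: Exactness.** For $f\in\mathcal P_d$, let $\Lambda f=\mathbb E_0[f'(T)-g_0f(T)]$. Since $\int(f'-sf)h=0$,
$$\Lambda f=\sum_{\mathcal C}\mathbb P_0(\mathcal C)\Big\{\mathbb E_0[f'(T)-g_0f(T)\mid\mathcal C]-\mathbb E\big[(f'-sf)(t_{\mathcal C}+2^{-b}V_b)\big]\Big\}.$$
By moment matching and the definition of $Q_{\mathcal C}$, each brace vanishes on $\mathcal P_{r-1}$.

Let $\Delta$ be the distance from $I_{\mathcal C}$ to $\{0,A\}$. For interior cells, $\Delta\ge\eta/2$. For silent cells with $i<2\ell$, $\Delta\ge2^{-i-1}$. All remaining cells have $2^{-b}\le d^{-2-\varepsilon}$. In every case,
$$2^{-b}\le Cd^{-\varepsilon}(\sqrt\Delta/d+d^{-2}).$$

In each brace, subtract from $f$ its Taylor polynomial of degree $r-1$ at $t_{\mathcal C}$. By (P2) and $2^b\le d^3$, the remainder and its derivative are at most $Cd^{3-\varepsilon r}\|f\|_{[0,A]}$ on $I_{\mathcal C}$. Since $\mathbb E_0|g_0|$ and $\int|s|h$ are bounded,
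$$|\Lambda f|\le Cd^{3-\varepsilon r}\|f\|_{[0,A]}.$$

Consecutive values of $U$ differ by at most $1$. Hence every point of $[0,A]$ is within $2^{-D}\le d^{-2-\varepsilon}$ of a value of $T$. By (P1), $\|f\|_{[0,A]}\le2\max_{\mathbf n}|f(\mathbf a\cdot\mathbf n)|$. Then (P5) gives
$$\Lambda f=\sum_{\mathbf n}c_{\mathbf n}f(\mathbf a\cdot\mathbf n),\qquad\sum|c_{\mathbf n}|\le Cd^{3-\varepsilon r}.$$

The decoder $g(\mathbf n)=g_0(\mathbf n)+c_{\mathbf n}/\mathbb P_0(\mathbf n)$ is exact to degree $d$. For large $K$, we have $\mathbb P_0(\mathbf n)\ge\lambda^N\ge d^{-C_2}$, where $C_2$ does not depend on $r$ or $D_0$. Choose $r>(C_2+5)/\varepsilon$. Then $|g-g_0|\le1/d$, so $\operatorname{mse}(g)\le C/N$.

Finally, $N=O(\log d)$ and $d\ge\log K$, so Lemma 1(i) gives $\beta(g)\le1/K$. Lemma 1(ii) completes the proof. ∎

## References

[1] A. Rupasinghe and B. Babadi, "Multitaper analysis of evolutionary spectra from multivariate spiking observations," arXiv:1906.09359, 2019.

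[2] D. J. Thomson, "Spectrum estimation and harmonic analysis," *Proc. IEEE*, vol. 70, 1982.

[3] P. Das and B. Babadi, "Multitaper spectral analysis of neuronal spiking activity driven by latent stationary processes," arXiv:1906.08451, 2019.

[4] F. M. Lord, "Unbiased estimators of ability parameters, of their variance, and of their parallel-forms reliability," *Psychometrika*, vol. 48, 1983.

[5] T. A. Warm, "Weighted likelihood estimation of ability in item response theory," *Psychometrika*, vol. 54, 1989.

[6] J. Jiao and Y. Han, "Bias correction with jackknife, bootstrap, and Taylor series," arXiv:1709.06183, 2017.

[7] G. Dhaene and M. Weidner, "Approximate functional differencing," arXiv:2301.13736, 2023.

[8] J. Beyhum, G. Dhaene, C. Pakel, and M. Weidner, "Approximate operator inversion for average effects in nonlinear panel models," arXiv:2605.05037, 2026.

[9] H. M. Hudson, "A natural identity for exponential families with applications in multiparameter estimation," *Ann. Statist.*, vol. 6, 1978.

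[10] A. M. Kagan, "Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments," *Probl. Inf. Transm.*, vol. 12, 1976.

[11] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[12] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[13] D. J. Newman and T. J. Rivlin, "Approximation of monomials by lower degree polynomials," *Aequationes Math.*, vol. 14, 1976.

[14] D. Coppersmith and T. J. Rivlin, "The growth of polynomials bounded at equally spaced points," *SIAM J. Math. Anal.*, vol. 23, 1992.

[15] P. Nevai and V. Totik, "Weighted polynomial inequalities," *Constr. Approx.*, vol. 2, 1986.

[16] P.-L. Lions and C. Villani, "Régularité optimale de racines carrées," *C. R. Acad. Sci. Paris Sér. I*, vol. 321, 1995.
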